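# Sharp summability exponents for the a posteriori control error in bilinear optimal control of Maxwell's equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuica, Lepe, and Venegas bounded the edge element error for a coefficient control problem of Maxwell's equations by the $\ell^2$ norm of residual indicators. We determine how far this bound can be improved for the control, with piecewise $H^1$ data and shape-regular bisection meshes. Near a solution satisfying the second-order sufficient condition, the control error is bounded by the $\ell^q$ norm of the same indicators if $q\le 6$ and $q<2/(1-2\mathfrak t)$. Here $\mathfrak t\in(0,1/2]$ is the regularity exponent of the optimal medium. For every value of $\mathfrak t$ we construct a problem for which the bound fails whenever $q>\min\{6,2/(1-2\mathfrak t)\}$. Its control error is at least $cN^{-2\min\{\mathfrak t,1/3\}}$ on every such mesh with $N$ elements. A second construction excludes all bounds that are superlinear in the $\ell^2$ norm. For a constant loss angle and under a strong second-order condition, a convergent maximum marking algorithm attains the limiting rate along a computable subsequence, up to an arbitrarily small loss in the exponent and without additional dual problems.

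**Key words.** optimal control, Maxwell's equations, edge elements, a posteriori error estimates, lower bounds, adaptivity.

**AMS subject classifications.** 35Q60, 49M25, 65N15, 65N30, 65N50.

## 1. Introduction

This paper asks how much the standard residual indicators reveal about the error in a finite-dimensional coefficient control. Let $\Omega\subset\mathbb R^3$ be a bounded, simply connected Lipschitz polyhedron with connected boundary, partitioned into polyhedral subdomains $\Omega_1,\dots,\Omega_\ell$. Given $\alpha>0$ and data $f,y_\Omega,E_\Omega$, the problem is to minimize
$$
\mathcal J(y,u)=\tfrac12\|y-y_\Omega\|_\Omega^2+\tfrac12\|\operatorname{curl}y-E_\Omega\|_\Omega^2+\tfrac\alpha2|u|^2 \tag{1.1}
$$
subject to
$$
\operatorname{curl}\mu^{-1}\operatorname{curl}y+\kappa_uy=f\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\partial\Omega, \tag{1.2}
$$
and $u\in U_{ad}=\{v\in\mathbb R^\ell:u^-\le v\le u^+\}$, where $0<u^-<u^+$. The coefficient $\kappa_u$ equals $u_k\kappa$ on $\Omega_k$. The time-harmonic equations with frequency $\omega$, permittivity $\varepsilon$, and conductivity $\sigma>0$ correspond to $\kappa=-\omega^2(\varepsilon+i\sigma/\omega)$. The real model $\kappa>0$ is also allowed.

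Fuica, Lepe, and Venegas [14] discretize this problem with lowest-order Nédélec elements. They define indicators $\mathcal E_T$ from the residuals of the state and adjoint equations. Write
$$
\mathcal E_{(q)}=\Big(\sum_T\mathcal E_T^q\Big)^{1/q},\qquad \mathcal E_{(\infty)}=\max_T\mathcal E_T .
$$
For discrete solutions close to a solution satisfying the second-order sufficient condition, they prove in [14, section 5.3] that
$$
|u^*-u_h|+\|y^*-y_h\|_{H(\operatorname{curl})}+\|p^*-p_h\|_{H(\operatorname{curl})}\lesssim\mathcal E_{(2)}, \tag{1.3}
$$
where $p$ denotes the adjoint state.

One expects the control to converge faster than the fields. For scalar elliptic problems this gain has been captured by changing the estimator. The dual weighted residual method solves an additional problem [4]. Products of primal and dual estimators [20] were adapted to linear-quadratic parameter estimation in [3], which is the closest earlier result; it uses an auxiliary problem for each parameter and each measurement. Estimators of $L^2$ type [18] rely on full elliptic regularity, which is unavailable here because the control makes the coefficient discontinuous.

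We keep the indicators of [14] and change only the way they are summed. The coefficients are piecewise Lipschitz, the data are piecewise $H^1$, and the meshes are obtained by newest vertex bisection. Let $\mathfrak t\in(0,1/2]$ be the regularity exponent of section 3.1, and set
$$
t^*=\min\{\mathfrak t,\tfrac13\},\qquad q^*=\frac{2}{1-2t^*}\in(2,6].
$$
The results are as follows.

1. *An improved upper bound* (Theorem 4.2). Near a solution satisfying the second-order sufficient condition, $|u^*-u_h|\lesssim\mathcal E_{(q)}$ for $2\le q<q^*$, and also for $q=6$ if $\mathfrak t>1/3$. For $N$ equal indicators, $\mathcal E_{(6)}=N^{-1/3}\mathcal E_{(2)}$.
2. *Matching lower bounds* (Theorem 5.4). For every value of $\mathfrak t$ there is a strictly convex example in which this estimate fails for all $q>q^*$. In it, every discrete stationary point on every mesh with $N$ elements has control error at least $cN^{-2t^*}$.
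3. *No improvement in terms of $\mathcal E_{(2)}$* (Theorem 5.6). For any $\Phi(x)=o(x)$ as $x\downarrow0$, the bound $|u^*-u_h|\lesssim\Phi(\mathcal E_{(2)})$ fails for some piecewise smooth data.
4. *Attainment of the rate* (Theorem 4.5). Suppose that $\kappa$ has constant argument, a strong second-order condition holds, and the computed controls converge. Then maximum marking, with one extra element refined per step, gives control error $O(N^{-2t})$ for every $t<t^*$ along a computable subsequence.

For convex homogeneous media we obtain the worst value of $q^*$ explicitly in terms of the contrast $\max_ku_k^*/\min_ku_k^*$ (Corollary 5.5). The exponent $6$ is valid for all partitions when the contrast is below $7+4\sqrt3$, and it can fail at any larger contrast. As the contrast grows, $q^*$ tends to $2$. Thus the exponent in (1.3) is the largest one valid for all control bounds. The endpoint $q=q^*$ for $\mathfrak t\le1/3$ is not decided here.

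Several ingredients are classical. The summability of local errors comes from nonlinear approximation [10], the threshold $1/3$ is familiar from isotropic grading near edges [2], and the checkerboard singularity is Kellogg's [17]. Optimal energy error rates for Poisson's equation are known for a modified maximum strategy [11] and, recently, for the standard one [19]. The contribution of Theorem 4.5 is the doubled rate for the control without further dual solves. To our knowledge, the $\ell^q$ estimate with its sharp exponent and the lower bounds for the control are new.

Section 2 fixes the setting. Section 3 contains regularity and residual estimates for the state equation. The upper bounds are proved in section 4, and the examples are constructed in section 5.

## 2. Notation and preliminaries

### 2.1. Notation

Functions are complex-valued. We write $V=H_0(\operatorname{curl},\Omega)$, denote the $L^2(G)$ norm by $\|\cdot\|_G$, and set $\langle v,w\rangle=\int_\Omega v\cdot w$, without conjugation. Constants hidden in $\lesssim$ may depend on the problem, the solution $u^*$, and fixed exponents. They do not depend on the mesh.

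### 2.2. Meshes

Let $\mathscr T_{\rm in}$ be a conforming tetrahedral mesh that resolves the partition and satisfies the matching condition of [24]. The word *piecewise* refers to $\mathscr T_{\rm in}$. Let $\mathbb T$ be the family of its conforming refinements by newest vertex bisection. We set $h_T=|T|^{1/3}$, and $\widetilde T$ denotes a patch of a fixed number of element layers around $T$.

The family $\mathbb T$ is uniformly shape regular. Let $\mathscr T_0=\mathscr T_{\rm in}$, and let $\mathscr T_{n+1}$ be the coarsest conforming refinement of $\mathscr T_n$ in which a set $\mathscr R_n$ is bisected. By [24],
$$
\#\mathscr T_n-\#\mathscr T_0\lesssim\sum_{i<n}\#\mathscr R_i , \tag{2.1}
$$
and for each $T'\in\mathscr T_{n+1}\setminus\mathscr T_n$ there is $T\in\mathscr R_n$ with
$$
h_T+\operatorname{dist}(T,T')\lesssim h_{T'}. \tag{2.2}
$$

For $\mathscr T_h\in\mathbb T$, the space $V_h\subset V$ consists of the fields that belong elementwise to $\mathcal N_0=\{c_1+c_2\times x\}$. Fields in $\mathcal N_0$ have constant curl and zero symmetric gradient. In particular, they satisfy $|\nabla v|\le|\operatorname{curl}v|$.

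### 2.3. The optimal control problem

Throughout, we assume the following.

**(A)** The coefficients $\mu,\kappa$ are piecewise Lipschitz, $\mu\ge\mu_0>0$, and $\operatorname{Re}(e^{i\vartheta}\kappa)\ge\kappa_0>0$ for some constant $|\vartheta|<\pi/2$. The data $f,y_\Omega,E_\Omega$ are piecewise $H^1$.

The sign condition holds for both models in the introduction when $\varepsilon,\sigma$, respectively $\kappa$, are bounded below by positive constants. Define the symmetric bilinear forms
$$
\begin{aligned}
A_u(v,w)&=\langle\mu^{-1}\operatorname{curl}v,\operatorname{curl}w\rangle+\langle\kappa_uv,w\rangle,\\
B(v,w)&=\langle\operatorname{curl}v,\operatorname{curl}w\rangle+\langle v,w\rangle,\qquad M_k(v,w)=\int_{\Omega_k}\kappa\,v\cdot w .
\end{aligned}
$$
Uniformly for $u\in U_{ad}$,
$$
\operatorname{Re}\big(e^{i\vartheta}A_u(v,\bar v)\big)\gtrsim\|v\|_V^2. \tag{2.3}
$$
The state $y=y(u)$ and adjoint state $p=p(u)$ satisfy, for all $w\in V$,
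$$
A_u(y,w)=\langle f,w\rangle,\qquad
A_u(p,w)=\langle\overline{y-y_\Omega},w\rangle+\langle\overline{\operatorname{curl}y-E_\Omega},\operatorname{curl}w\rangle .
$$
They depend smoothly on $u$. Their derivatives $z_k=\partial_ky$ and $\xi_k=\partial_kp$ solve
$$
A_u(z_k,w)=-M_k(y,w),\qquad A_u(\xi_k,w)=B(\bar z_k,w)-M_k(p,w). \tag{2.4}
$$
Let $j(u)=\mathcal J(y(u),u)$ and $z_v=\sum_kv_kz_k$. Then [14, section 4]
$$
\partial_kj(u)=\alpha u_k-\operatorname{Re}M_k(y,p),\qquad
j''(u)v^2=\alpha|v|^2+\|z_v\|_V^2-2\operatorname{Re}\sum_kv_kM_k(z_v,p). \tag{2.5}
$$

A control $u^*\in U_{ad}$ is *stationary* if $j'(u^*)(u-u^*)\ge0$ for all $u\in U_{ad}$. We write $y^*=y(u^*)$ and $p^*=p(u^*)$. Two second-order conditions will be used.

- **(SSC)** $u^*$ is stationary, and $j''(u^*)v^2>0$ for all $v\ne0$ in the tangent cone of $U_{ad}$ at $u^*$ with $j'(u^*)v=0$.
- **(SSC+)** $u^*$ is stationary, and $j''(u^*)v^2>0$ for all $v\neq0$ such that $v_k=0$ whenever $\partial_kj(u^*)\ne0$.

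The first is the condition of [14]. The second implies the first, and they coincide under strict complementarity.

Replacing $V$ by $V_h$ defines $y_h(u)$, $p_h(u)$, $j_h$, and discrete stationary points. By (2.3), each derivative of these maps is bounded on $U_{ad}$ independently of the mesh. Together with Céa's lemma, this gives $j_h\to j$ in $C^2(U_{ad})$ as $\max_Th_T\to0$.

## 3. The state equation

### 3.1. Regularity

Fix $u^*\in U_{ad}$. For a field $F$, consider the scalar problems
$$
\begin{aligned}
\varphi\in H_0^1(\Omega):&\quad\langle\kappa_{u^*}\nabla\varphi-F,\nabla v\rangle=0\quad\forall v\in H_0^1(\Omega),\\
\psi\in H^1(\Omega)/\mathbb C:&\quad\langle\mu\nabla\psi-F,\nabla v\rangle=0\quad\forall v\in H^1(\Omega).
\end{aligned}\tag{3.1}
$$
Let $\mathfrak t$ be the largest number in $[0,1/2]$ such that $F\in H^s(\Omega)$ implies $\nabla\varphi,\nabla\psi\in H^s(\Omega)$ for all $0\le s<\mathfrak t$. Shift theorems of this kind underlie [14, Theorem 3.1(i)], and $\mathfrak t>0$ by [6] and [8, section 6].

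For piecewise constant positive coefficients, the shift holds for all $s<1/2$ below the smallest positive singular exponent of the edges [9, section 4]. Vertices impose no restriction in this range. A constant complex factor in $\kappa$ does not affect this statement. For example, $\mathfrak t=1/2$ when $\mu$ and $\kappa_{u^*}$ are constant.

In sections 3 and 4.1 we fix exponents
$$
0<t\le\tfrac13,\qquad t<s<\mathfrak t,\qquad \frac1q=\frac12-t,\qquad\frac1\tau=\frac12+t. \tag{3.2}
$$
Let $d$ be the distance to the union of the edges of $\mathscr T_{\rm in}$, and define
$$
X^s=\{F\in H^s(\Omega)^3:\ d^{1-s}\nabla F\in L^2(K)\text{ for all }K\in\mathscr T_{\rm in}\}.
$$
Since $s<1/2$, this space contains the piecewise $H^1$ fields. It is invariant under conjugation and under multiplication by piecewise Lipschitz functions. The fractional Hardy inequality on each $K$ [15, section 1.4.4] gives
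$$
\|d^{-s}F\|_\Omega\lesssim\|F\|_{H^s(\Omega)}. \tag{3.3}
$$

**Lemma 3.1 (weighted regularity).** *Let $F,G\in X^s$, and let $w\in V$ satisfy $A_{u^*}(w,v)=\langle F,v\rangle+\langle G,\operatorname{curl}v\rangle$ for all $v\in V$. Then $w,\operatorname{curl}w\in X^s$.*

*Proof.* The field $\mu^{-1}\operatorname{curl}w-G$ belongs to $H(\operatorname{curl},\Omega)$. The regular decompositions [16, section 2] give
$$
w=\nabla\varphi+\Psi_1,\qquad\mu^{-1}\operatorname{curl}w-G=\nabla\psi+\Psi_2,
$$
with $\varphi\in H^1_0$, $\psi\in H^1$, and $\Psi_1,\Psi_2\in H^1$. Testing with gradients shows that $\varphi$ solves the first problem in (3.1) with datum $F-\kappa_{u^*}\Psi_1$. Since $\operatorname{curl}w$ is orthogonal to $\nabla H^1$, the function $\psi$ solves the second with datum $-\mu(G+\Psi_2)$. Both data lie in $X^s$, so $\nabla\varphi,\nabla\psi\in H^s$.

For a small fixed $c$, each ball $\mathcal B$ with center $x$ and radius $c\,d(x)$ meets at most one face of $\mathscr T_{\rm in}$ and no edge. Apply difference quotients parallel to that face, and use the equation for the second normal derivative. With $\widehat F$ denoting the datum, this yields
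$$
\|\nabla^2\varphi\|_{\frac12\mathcal B\cap\Omega}\lesssim d(x)^{-1}\big(\|\nabla\varphi\|_{\mathcal B\cap\Omega}+\|\widehat F\|_{\mathcal B\cap\Omega}\big)+\|\nabla\widehat F\|_{\mathcal B\cap\Omega},
$$
where derivatives are taken piecewise. The same holds for $\psi$. Multiply by $d(x)^{1-s}$, sum the squares over a Whitney covering, and apply (3.3). It follows that $\nabla\varphi,\nabla\psi\in X^s$. ∎

Set $\operatorname{osc}_T(F)=\min_{c\in\mathbb C^3}\|F-c\|_T$.

**Lemma 3.2 (summability of oscillations).** *If $F\in X^s$, then $\sum_{T\in\mathscr T_h}\operatorname{osc}_T(F)^\tau$ is bounded independently of $\mathscr T_h\in\mathbb T$.*

*Proof.* Let $d_T=\max_Td$ and $c_T=\|d^{-s}F\|_T+\|d^{1-s}\nabla F\|_T$. Shape regularity gives $h_T\lesssim d_T$, and (3.3) gives $\sum_Tc_T^2\lesssim1$.

If $d_T\ge2\operatorname{diam}T$, then $d\ge d_T/2$ on $T$ and we use Poincaré's inequality. Otherwise we use $\|F\|_T\le d_T^s\|d^{-s}F\|_T$. In both cases
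$$
\operatorname{osc}_T(F)\lesssim h_Td_T^{s-1}c_T .
$$
Put $m=\min\{s/t,3\}>1$. Since $1/t\ge3$,
$$
\sum_T(h_Td_T^{s-1})^{1/t}=\sum_T\Big(\frac{h_T}{d_T}\Big)^{1/t}d_T^{s/t}\lesssim\sum_Th_T^3d_T^{m-3}\le\int_\Omega d^{m-3}<\infty .
$$
Hölder's inequality with $1/\tau=t+1/2$ completes the proof. ∎

### 3.2. Residual estimates

Let $r=(F,G)$ be a pair of fields that are $H^1$ on each element of $\mathscr T_h$. It defines the functional $R(w)=\langle F,w\rangle+\langle G,\operatorname{curl}w\rangle$ and the indicators
$$
\eta_T(r)^2=h_T^2\big(\|\operatorname{div}F\|_T^2+\|F+\operatorname{curl}G\|_T^2\big)+\frac{h_T}2\big(\|[\![F\cdot n]\!]\|_{\partial T\cap\Omega}^2+\|[\![G\times n]\!]\|^2_{\partial T\cap\Omega}\big).
$$
Their $\ell^q$ norm is denoted by $\eta_{(q)}(r)$. The trace inequality gives
$$
\eta_{(2)}(r)^2\lesssim\sum_T\big(\|r\|_T^2+h_T^2\|\nabla r\|_T^2\big). \tag{3.4}
$$
Below, $H^1$ norms of $r$ are taken elementwise.

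**Lemma 3.3 (residual bounds).**

(i) *If $R$ vanishes on $V_h$, then $\|R\|_{V'}\lesssim\eta_{(2)}(r)$. If moreover $w\in V$ and $w,\operatorname{curl}w\in X^s$, then $|R(w)|\le C_w\,\eta_{(q)}(r)$, with $C_w$ independent of $r$ and the mesh.*

(ii) *For every $r$, $\ \eta_{(2)}(r)^2\lesssim\|R\|_{V'}^2+\|r\|_{H^1(\mathscr T_h)}\,\eta_{(6)}(r)$.*

*Proof.* (i) Schöberl's decomposition [23] and elementwise integration by parts, as in the proof of [14, Theorem 3.3], give
$$
|R(w)|\lesssim\sum_T\eta_T(r)\|w\|_{H(\operatorname{curl},\widetilde T)}\qquad\forall w\in V. \tag{3.5}
$$
This proves the first claim. The local commuting projector $\Pi_h:V\to V_h$ of [7, Theorem 3.6] satisfies
$$
\|w-\Pi_hw\|_{H(\operatorname{curl},T)}\lesssim\sum_{T'\subset\widetilde T}\big(\operatorname{osc}_{T'}(w)+\operatorname{osc}_{T'}(\operatorname{curl}w)\big).
$$
The bound for the curl follows from the commuting property and [12, Theorem 3.2]; see [7, Remark 3.2]. Apply (3.5) to $w-\Pi_hw$, and then use Hölder's inequality with $1/q+1/\tau=1$ and Lemma 3.2.

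(ii) Let $\varsigma\in V$ be the Riesz representative of $R$. We claim that
$$
\eta_T(r)\lesssim\|\varsigma\|_{H(\operatorname{curl},\widetilde T)}+h_T\|r\|_{H^1(\widetilde T)}. \tag{3.6}
$$
The volume terms are bounded by the second summand. Replacing $F,G$ by their element means changes the scaled jumps and the local dual norm of $R$ by at most a multiple of that summand.

For elementwise constant $F,G$, take the cubic bubble $b_S$ of an interior face $S$. Test with $\nabla b_S$ and with $b_Sc$, where $c$ is a constant unit vector. Both fields have $V$-norm $O(h_T^{1/2})$. The first test gives $\pm[\![F\cdot n]\!]\int_Sb_S$. The second gives $\pm[\![G\times n]\!]\cdot c\int_Sb_S+O(h_T^{3/2}\|F\|_{\widetilde T})$. Since $\int_Sb_S\simeq h_T^2$, (3.6) follows.

Multiply (3.6) by $\eta_T(r)$ and sum. Hölder's inequality with exponents $6,3,2$ and the identity $\sum_Th_T^3=|\Omega|$ yield
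$$
\eta_{(2)}(r)^2\lesssim\eta_{(2)}(r)\|R\|_{V'}+\eta_{(6)}(r)\|r\|_{H^1(\mathscr T_h)}.
$$
Young's inequality gives (ii). ∎

## 4. A posteriori error estimates

### 4.1. Global reliability in $\ell^q$

For $u_h\in U_{ad}$, put $y_h=y_h(u_h)$ and $p_h=p_h(u_h)$, and define
$$
\begin{aligned}
r_{st}&=\big(f-\kappa_{u_h}y_h,\ -\mu^{-1}\operatorname{curl}y_h\big),\\
r_{adj}&=\big(\overline{y_h-y_\Omega}-\kappa_{u_h}p_h,\ \overline{\operatorname{curl}y_h-E_\Omega}-\mu^{-1}\operatorname{curl}p_h\big).
\end{aligned}
$$
Up to the equivalent choice of $h_T$, the indicators of [14] are
$$
\mathcal E_T^2=\eta_T(r_{st})^2+\eta_T(r_{adj})^2 .
$$
The associated functionals $R_{st},R_{adj}$ vanish on $V_h$. By (A) and the properties of $\mathcal N_0$, both pairs are bounded in $H^1(\mathscr T_h)$, uniformly in the mesh.

Let $r,r'$ be corresponding pairs for two discrete triples, computed on $\mathscr T_h$ or on coarser meshes. Then (3.4) gives
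$$
\eta_{(2)}(r-r')\lesssim\|y_h-y_h'\|_V+\|p_h-p_h'\|_V+|u_h-u_h'|. \tag{4.1}
$$

Set $e_y=y(u_h)-y_h$ and $e_p=p(u_h)-p_h$. Then
$$
R_{st}(w)=A_{u_h}(e_y,w),\qquad R_{adj}(w)=A_{u_h}(e_p,w)-B(\bar e_y,w), \tag{4.2}
$$
and therefore
$$
\|e_y\|_V+\|e_p\|_V\simeq\|R_{st}\|_{V'}+\|R_{adj}\|_{V'}\lesssim\mathcal E_{(2)}. \tag{4.3}
$$

**Lemma 4.1 (error in the gradient).** *With $z_k,\xi_k$ evaluated at $u_h$,*
$$
\partial_kj(u_h)-\partial_kj_h(u_h)=\operatorname{Re}\big[R_{st}(\xi_k)+R_{adj}(z_k)+M_k(e_y,e_p)\big]. \tag{4.4}
$$
*If $u^*$ satisfies (SSC) and $u_h$ is a discrete stationary point sufficiently close to $u^*$, then $|u^*-u_h|\lesssim|\nabla j(u_h)-\nabla j_h(u_h)|$.*

*Proof.* Write $y=y(u_h)$ and $p=p(u_h)$. By (2.5), the left side of (4.4) equals
$$
\operatorname{Re}[M_k(e_y,e_p)-M_k(e_y,p)-M_k(y,e_p)].
$$
By (2.4) and (4.2),
$$
R_{st}(\xi_k)=B(\bar z_k,e_y)-M_k(p,e_y),\qquad R_{adj}(z_k)=-M_k(y,e_p)-B(\bar e_y,z_k).
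$$
The real parts of the two terms containing $B$ cancel, which proves (4.4).

Next, $j'(u)(u-u^*)\gtrsim|u-u^*|^2$ for $u\in U_{ad}$ near $u^*$. Otherwise there would be points $u^*+\delta_nv_n\in U_{ad}$ with $\delta_n\downarrow0$, $|v_n|=1$, $v_n\to v$, and
$$
j'(u^*)v_n+\delta_nj''(u^*)v_n^2\le o(\delta_n).
$$
Since $j'(u^*)v_n\ge0$, this forces $j'(u^*)v=0$ and $j''(u^*)v^2\le0$, contrary to (SSC). Now take $u=u_h$ and use $j_h'(u_h)(u_h-u^*)\le0$. ∎

**Theorem 4.2 (global reliability in $\ell^q$).** *Assume (A), and let $u^*$ satisfy (SSC). Let $2\le q\le6$ and $1/q>1/2-\mathfrak t$. There is $\varrho>0$ such that, on every $\mathscr T_h\in\mathbb T$, every discrete stationary point with $|u^*-u_h|\le\varrho$ satisfies*
$$
|u^*-u_h|+\|y^*-y_h\|_V^2+\|p^*-p_h\|_V^2+\mathcal E_{(2)}^2\lesssim\mathcal E_{(q)}. \tag{4.5}
$$

*Proof.* Since $\mathcal E_{(q)}$ decreases in $q$, we may assume $q>2$ and choose exponents as in (3.2). Put $\delta=|u^*-u_h|$.

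*Step 1.* (residuals of fixed fields) Apply Lemma 3.1 successively to $y^*$, $p^*$, $z_k(u^*)$, and $\xi_k(u^*)$. These fields and their curls lie in $X^s$. Let $w(\cdot)$ be one of the maps $\bar y,\bar p,z_k,\xi_k$. Each is Lipschitz from $U_{ad}$ to $V$, so Lemma 3.3(i) gives
$$
|R_{st}(w(u_h))|+|R_{adj}(w(u_h))|\lesssim\mathcal E_{(q)}+\delta\,\mathcal E_{(2)}. \tag{4.6}
$$

*Step 2.* (the estimator) By (2.3), (4.2), and Galerkin orthogonality,
$$
\|e_y\|_V^2\lesssim|R_{st}(\overline{y(u_h)})|,\qquad\|e_p\|_V^2\lesssim|R_{adj}(\overline{p(u_h)})|+\|e_y\|_V^2 .
$$
Combine these bounds with (4.3), (4.6), Lemma 3.3(ii), and $\mathcal E_{(6)}\le\mathcal E_{(q)}$. We obtain $\mathcal E_{(2)}^2\lesssim\mathcal E_{(q)}+\delta\mathcal E_{(2)}$, and hence
$$
\mathcal E_{(2)}^2\lesssim\mathcal E_{(q)}+\delta^2. \tag{4.7}
$$

*Step 3.* (the control) Lemma 4.1, (4.3), (4.6), and (4.7) give
$$
\delta\lesssim\mathcal E_{(q)}+\delta\mathcal E_{(2)}+\mathcal E_{(2)}^2\lesssim\mathcal E_{(q)}+\delta^2 .
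$$
For small $\varrho$ the last term is absorbed. Finally, $\|y^*-y_h\|_V+\|p^*-p_h\|_V\lesssim\mathcal E_{(2)}+\delta$, so (4.7) bounds the remaining terms. ∎

The last inequality also recovers (1.3) under the hypotheses of the theorem. The fields $z_k,\xi_k$ appear only in the proof and are never computed.

### 4.2. An adaptive algorithm

Estimate (4.5) gains most when no indicator is exceptionally large. The following algorithm produces such meshes, which are also needed in section 5.

**Algorithm 1.** Fix $\theta_0\in(0,1]$ and set $\mathscr T_0=\mathscr T_{\rm in}$. For $n=0,1,\dots$:

1. Compute a discrete stationary point $u_n$, the pair $x_n=(y_n,p_n)\in V_n^2$, and the indicators $\mathcal E_{n,T}$. Stop if all indicators vanish.
2. Choose a nonempty set $\mathscr M_n\subset\{T:\mathcal E_{n,T}\ge\theta_0\mathcal E_{n,(\infty)}\}$.
3. Bisect the elements of $\mathscr M_n$ and one element of largest volume. Let $\mathscr T_{n+1}$ be the conforming closure.

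This is a variant of the algorithm in [14, section 6], with one combined indicator and newest vertex bisection. The extra element, a device also used in [5], ensures that the mesh size tends to zero.

In the rest of this section we assume (A) and the following.

**(B)** The quotient $\zeta=\kappa/|\kappa|$ is constant, $u^*$ satisfies (SSC+), the algorithm does not stop, and $u_n\to u^*$.

The first condition covers the real model and the time-harmonic model with constant $\sigma/\varepsilon$. The convergence $u_n\to u^*$ is automatic if $u^*$ is the unique global solution and the $u_n$ are discrete global minimizers. Under (B), $x_n\to x^*=(y^*,p^*)$ in $V^2$. Constants below may depend on the computed sequence, but not on $n$.

**Lemma 4.3 (almost orthogonality).** *For every $\epsilon>0$ there are $n_0\ge1$ and an equivalent Hilbert norm $|||\cdot|||$ on $V^2$ such that, for $n_0\le l\le m\le n$,*
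$$
|||x_n-x_m|||^2+|||x_m-x_l|||^2\le2^\epsilon|||x_n-x_l|||^2, \tag{4.8}
$$
$$
|u_m-u_l|\le|||x_m-x_l|||\lesssim\mathcal E_{l,(2)}. \tag{4.9}
$$

*Proof.* Consider any sequence of pairs $m<n$, with $m\to\infty$, for which
$$
\Delta=\|y_n-y_m\|_V+\|p_n-p_m\|_V+|u_n-u_m|>0 .
$$
Put $(Y,P,v)=(y_n-y_m,\,p_n-p_m,\,u_n-u_m)/\Delta$. For $w\in V_m$,
$$
A_{u_n}(Y,w)=-\sum_kv_kM_k(y_m,w),\qquad A_{u_n}(P,w)=B(\bar Y,w)-\sum_kv_kM_k(p_m,w). \tag{4.10}
$$

*Step 1.* (weak limits) Let $(Y^\infty,P^\infty,v^\infty)$ be a weak limit of a subsequence. By (4.10), (2.4), and density,
$$
Y^\infty=\sum_kv_k^\infty z_k(u^*),\qquad P^\infty=\sum_kv_k^\infty\xi_k(u^*).
$$
Adding the variational inequalities for $u_m$ and $u_n$ gives
$$
\sum_kv_k\big(\alpha v_k-\operatorname{Re}[M_k(Y,p_n)+M_k(y_m,P)]\big)\le0 .
$$
In the limit this reads $j''(u^*)(v^\infty)^2\le0$. If $\partial_kj(u^*)\neq0$, the $k$th components of $u_m$ and $u_n$ eventually equal the same bound, so $v^\infty_k=0$. Condition (SSC+) now gives $v^\infty=0$. Hence $v\to0$ and $Y,P\rightharpoonup0$ along the whole sequence.

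*Step 2.* (a Hermitian product) Define
$$
(w',w)_*=A_{u^*}(w',\bar w)+(1-\zeta)\langle|\kappa_{u^*}|w',\bar w\rangle .
$$
This is the $H(\operatorname{curl})$ inner product with weights $\mu^{-1}$ and $|\kappa_{u^*}|$. By (4.10) and Step 1, uniformly for $w$ in the unit ball of $V_m$,
$$
A_{u^*}(Y,w)=o(1),\qquad|A_{u^*}(P,w)|\le\|Y\|_V+o(1). \tag{4.11}
$$
Let $w=\nabla\varphi+w^0$ be the $L^2$-orthogonal discrete Helmholtz decomposition. Since $\zeta\langle|\kappa_{u^*}|\,\cdot\,,\nabla\varphi\rangle=A_{u^*}(\cdot,\nabla\varphi)$, the contribution of $\nabla\varphi$ to the mass term is controlled by (4.11). By discrete compactness [16, section 4], any sequence of the fields $w^0$ with $m\to\infty$ has an $L^2$-convergent subsequence. Their contribution therefore tends to zero, because $Y,P\rightharpoonup0$. Thus, for a fixed $C_0>0$ and all $w\in V_m$,
$$
|(Y,w)_*|\le o(1)\|w\|_*,\qquad|(P,w)_*|\le\big(C_0\|Y\|_*+o(1)\big)\|w\|_* .
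$$
The sequence of pairs was arbitrary, so these limits, and $v\to0$, are uniform in $n>m$.

*Step 3.* (conclusion) Choose $\delta>0$ with $1-2C_0\delta=2^{-\epsilon}$, and set
$$
|||(y,p)|||^2=\|y\|_*^2+\delta^2\|p\|_*^2 .
$$
By Step 2, for large $m$ the inner product of $x_n-x_m$ with any $x\in V_m^2$ has modulus at most $2C_0\delta\,|||x_n-x_m|||\,|||x|||$. Taking $x=x_m-x_l$ proves (4.8). The first inequality in (4.9) follows from $v\to0$. For the second, let $n\to\infty$ in (4.8) and use (1.3). ∎

The next proof uses the Rademacher–Menshov dyadic decomposition. Quasi-orthogonality bounds that grow with the number of steps were introduced into adaptivity by Feischl [13].

**Lemma 4.4 (sum of the marked indicators).** *For $n\ge n_0$ and integers $L\ge0$,*
$$
\sum_{i=n}^{n+2^L-1}\sum_{T\in\mathscr M_i}\mathcal E_{i,T}^2\lesssim(L+1)^2\,2^{\epsilon L}\,\mathcal E_{n,(2)}^2 .
$$

*Proof.* Let $r$ be elementwise $H^1$ on $\mathscr T_m$, and let $T$ be an element of $\mathscr T_m$ or a descendant of one. The squared indicators of the two children of $T$ sum to at most $2^{-1/3}\eta_T(r)^2$. Each element is marked at most once, so
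$$
\sum_{i\ge m}\sum_{T\in\mathscr M_i}\eta_T(r)^2\lesssim\sum_{T\in\mathscr T_m}\eta_T(r)^2. \tag{4.12}
$$

Let $r_i$ denote the state pair at step $i$; the adjoint pair is treated identically. For $0\le k<L$, divide $[n,n+2^L]$ into intervals $I=[l,m]$ of length $2^k$, and put $r_I=r_m-r_l$. By (4.1), (4.9), and $L-k$ applications of (4.8),
$$
\sum_{|I|=2^k}\ \sum_{T\in\mathscr T_m}\eta_T(r_I)^2\lesssim\sum_{|I|=2^k}|||x_m-x_l|||^2\lesssim2^{\epsilon L}\mathcal E_{n,(2)}^2 .
$$
The binary expansion of $i-n$ writes $r_i$ as $r_n$ plus at most one $r_I$ of each length. All these intervals have right endpoint $m\le i$. Apply the triangle inequality in $\ell^2$ to the $L+1$ resulting contributions, and bound each one using (4.12). ∎

**Theorem 4.5 (convergence rate of the control).** *Assume (A) and (B). Let $N_n=\#\mathscr T_n$, and let $\hat n$ be the first index $i\le n$ that minimizes $\mathcal E_{i,(\infty)}$. Then $\hat n\to\infty$ and, for every $0<t<t^*$,*
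$$
\mathcal E_{\hat n,(\infty)}\lesssim N_n^{-1/2-t},\qquad|u^*-u_{\hat n}|+\mathcal E_{\hat n,(2)}^2\lesssim N_n^{-2t}. \tag{4.13}
$$

*Proof.* Choose $t<t_1<t^*$, with associated exponents $q_1,\tau_1$ from (3.2). Choose $\epsilon>0$ with $(1-2\epsilon)/\tau_1\ge1/2+t$. Enlarge $n_0$ so that Theorem 4.2 applies for $i\ge n_0$. Then
$$
\mathcal E_{i,(2)}^2\lesssim\mathcal E_{i,(q_1)}\le\mathcal E_{i,(2)}^{1-2t_1}\mathcal E_{i,(\infty)}^{2t_1},
\qquad\text{so}\qquad
\mathcal E_{i,(2)}^2\lesssim\mathcal E_{i,(\infty)}^{2-\tau_1}. \tag{4.14}
$$

Let $\delta_i=\min_{n_0\le l\le i}\mathcal E_{l,(\infty)}>0$. Split $\{n_0,\dots,n\}$ into the intervals
$$
I_m=\{i:2^m\delta_n\le\delta_i<2^{m+1}\delta_n\},\qquad m\ge0 .
$$
At the first index $i$ of a nonempty $I_m$ we have $\mathcal E_{i,(\infty)}=\delta_i<2^{m+1}\delta_n$. Every indicator marked during $I_m$ is at least $\theta_02^m\delta_n$. Lemma 4.4 and (4.14) therefore give
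$$
\sum_{i\in I_m}\#\mathscr M_i\lesssim n^{2\epsilon}(2^m\delta_n)^{-\tau_1}.
$$
Sum over $m$, and use (2.1) and $n\le N_n$. This yields $N_n^{1-2\epsilon}\lesssim\delta_n^{-\tau_1}$, which proves the first bound in (4.13). Since no $\mathcal E_{i,(\infty)}$ vanishes, $\hat n\to\infty$.

For $1/q=1/2-t$ we now have $\mathcal E_{\hat n,(q)}\le N_n^{1/q}\mathcal E_{\hat n,(\infty)}\lesssim N_n^{-2t}$. Theorem 4.2 gives the second bound. ∎

## 5. Lower bounds

The error in the gradient, (4.4), has no sign in general and can be small through cancellation. We construct problems in which one component of this error is comparable to a squared energy error on every mesh.

### 5.1. The checkerboard control

Let $\Omega=(-1,1)^2\times(0,1)$ and $\Omega_k=Q_k\times(0,1)$, where $Q_1,\dots,Q_4$ are the quadrants of the square in counterclockwise order. Let $\mu=1$. Fix $\alpha>0$ and a constant $\kappa\in\mathbb C\setminus(-\infty,0]$, so that (2.3) holds with $\vartheta=-\frac12\arg\kappa$. This includes all constant $\omega,\varepsilon,\sigma>0$. For $\beta>1$ set
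$$
u^*=(\beta,1,\beta,1),\qquad\lambda=\lambda(\beta)=\frac4\pi\arctan\beta^{-1/2}\in(0,1). \tag{5.1}
$$
Write $A=A_{u^*}$ and $\kappa_{u^*}=\kappa\,\mathsf a(x_1,x_2)$. From now on $(r,\theta)$ are polar coordinates in the plane, and $D_\rho=\{r<\rho\}$.

We recall the spectrum of the $2\pi$-periodic problem $(\mathsf ag')'+\nu^2\mathsf ag=0$ [17]. Its transfer matrix over a half turn has trace $2-(2+\beta+\beta^{-1})\sin^2(\nu\pi/2)$, which must equal $\pm2$. The exponents are therefore $\nu=0,\lambda,2-\lambda,2,\dots$.

The exponent $\lambda$ is simple. Its eigenfunction $g$ is a positive multiple of $\cos(\lambda(\theta-\pi/4))$ on $(0,\pi/2)$ and satisfies $\int_0^{2\pi}\mathsf ag=0$. Normalize it by $\int_0^{2\pi}\mathsf ag^2=1$, and set
$$
S=r^\lambda g(\theta),\qquad S^*=\chi(r)r^{-\lambda}g(\theta),
$$
where $\chi$ is smooth, equals $1$ on $[0,1/2]$, and vanishes near $1$.

All other edges of the partition have exponents at least $1$, so $\mathfrak t\ge\min\{\lambda,1/2\}$ by section 3.1. A cutoff of $S$ near an interior point of the axis has an $L^2$ right-hand side and is not piecewise $H^{1+\lambda}$. Hence
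$$
\mathfrak t=\min\{\lambda,\tfrac12\},\qquad t^*=\min\{\lambda,\tfrac13\}.
$$
Fix $\gamma\in(\lambda,1)$ and put $\mathsf p=2/(1-\gamma)$.

**Lemma 5.1 (planar expansion).** *Let $0<R\le1$, and let $\varphi\in H^1(D_R)$ solve $-\operatorname{div}(\mathsf a\nabla\varphi+H)=H_0$, with $H\in L^{\mathsf p}(D_R)$ and $H_0\in L^2(D_R)$. Put $\mathsf M=\|\nabla\varphi\|_{D_R}+\|H\|_{L^{\mathsf p}}+\|H_0\|_{D_R}$. There is a unique $c\in\mathbb C$ such that*
$$
|c|+\rho^{-\gamma}\|\nabla(\varphi-cS)\|_{D_\rho}\le C_R\mathsf M\qquad(0<\rho\le R). \tag{5.2}
$$
*If the equation holds on $D_1$, with $\varphi\in H^1(D_1)$ and $H,H_0\in L^2(D_1)$, then*
$$
2\lambda c=\int_{D_1}(H_0S^*-H\cdot\nabla S^*)+\int_{D_1\setminus D_{1/2}}\varphi\operatorname{div}(\mathsf a\nabla S^*). \tag{5.3}
$$

*Proof.* Let $\Theta(\rho)=\min_c\|\nabla(\varphi-cS)\|_{D_\rho}$, with minimizer $c_\rho$. On $D_\rho$, the function $\varphi$ differs from its $\mathsf a$-harmonic replacement by $O(\mathsf M\rho^\gamma)$ in energy norm. Expanding the replacement in angular eigenfunctions gives
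$$
\Theta(\rho')\lesssim(\rho'/\rho)^{2-\lambda}\Theta(\rho)+\mathsf M\rho^\gamma\qquad(\rho'\le\rho).
$$
Since $\gamma<2-\lambda$, iteration with a small fixed ratio yields $\Theta(\rho)\le C_R\mathsf M\rho^\gamma$. It follows that $|c_\rho-c_{\rho'}|\le C_R\mathsf M\rho^{\gamma-\lambda}$ for $\rho/2\le\rho'\le\rho$. Thus $c_\rho$ has a limit $c$, which satisfies (5.2). Uniqueness follows from $\gamma>\lambda$.

For (5.3), test the equation with the function that equals $S^*$ outside $D_\rho$ and $\rho^{-2\lambda}S$ inside. Integration by parts produces the term
$$
2\lambda\rho^{-\lambda}\int_0^{2\pi}\mathsf a\,\varphi(\rho,\theta)g(\theta)\,d\theta .
$$
It tends to $2\lambda c$ by (5.2), the trace and Poincaré inequalities, and $\int\mathsf ag=0$. The other terms converge because $S^*\in L^2$ and $\nabla S^*\in L^{2/(1+\gamma)}$. ∎

### 5.2. A discrete state with a singular derivative

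**Lemma 5.2 (singular sensitivity).** *There are an initial mesh $\mathscr T_{\rm in}$ and a real piecewise affine $\phi\in H^1_0(\Omega)$, with $\nabla\phi\not\equiv0$ on each $\Omega_k$, such that the solution $z\in V$ of*
$$
A(z,w)=-M_1(\nabla\phi,w)\qquad\forall w\in V \tag{5.4}
$$
*has the following properties.*

(i) *There is an open ball $\mathcal B\subset\Omega_1$ such that $\min_{v\in\mathcal N_0}\|z-v\|_{\mathcal B'}^2\gtrsim\rho^5$ for every ball $\mathcal B'\subset\mathcal B$ of radius $\rho$.*

(ii) *For every $\mathscr T_h\in\mathbb T$ with $N$ elements, $\min_{v\in V_h}\|z-v\|_\Omega^2\gtrsim N^{-2t^*}$.*

*Proof.* A subscript $\perp$ denotes the first two components of a field.

*Step 1.* (expansion on slices) Let $\phi\in H_0^1(\Omega)$ be any function that vanishes for $r<2R$. Write $z=\nabla\psi+\Psi$ with $\|\psi\|_{H^1}+\|\Psi\|_{H^1}\lesssim\|\nabla\phi\|_\Omega$. Testing (5.4) with gradients gives
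$$
\operatorname{div}(\mathsf a\nabla\psi+\mathsf a\Psi+1_{\Omega_1}\nabla\phi)=0. \tag{5.5}
$$
Since $\mathsf a$ does not depend on $x_3$, difference quotients show that $\partial_3^2\psi\in L^2(D_R\times I)$, where $I=(1/4,3/4)$. Lemma 5.1 then applies to almost every slice $\psi(\cdot,x_3)$, with $H=\mathsf a\Psi_\perp$ and $H_0=\mathsf a(\partial_3^2\psi+\partial_3\Psi_3)$. Using $H^1(D_R)\subset L^{\mathsf p}(D_R)$, we obtain $c,\mathsf M\in L^2(I)$ such that
$$
\|z_\perp(\cdot,x_3)-c(x_3)\nabla S\|_{D_\rho}\le\mathsf M(x_3)\rho^\gamma\qquad(0<\rho\le R). \tag{5.6}
$$

*Step 2.* (choice of $\phi$) Fix a real nonzero $b\in C_c^\infty(I)$. By (5.5), the average $\int\psi\,b\,dx_3$ solves the planar equation on $D_1$ with
$$
H=\int(\mathsf a\Psi_\perp+1_{Q_1}\nabla_\perp\phi)\,b\,dx_3,\qquad H_0=-\int\big(\mathsf a(\partial_3\psi+\Psi_3)+1_{Q_1}\partial_3\phi\big)\,b'\,dx_3 .
$$
By uniqueness in (5.2), its coefficient is $\int_Icb$. Formula (5.3) gives
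$$
\Big|2\lambda\int_Icb+\int_{\Omega_1}b\,\nabla_\perp\phi\cdot\nabla S^*\Big|\le C_1\|\nabla\phi\|_\Omega, \tag{5.7}
$$
where $S^*$ is extended by zero and $C_1$ is independent of $\phi$ and $R$.

Take $\phi=\phi_0(r/\epsilon)b(x_3)$, where $0\le\phi_0\in C_c^\infty(1,2)$ is nonzero and $\epsilon<1/4$. Then $\|\nabla\phi\|_\Omega$ stays bounded as $\epsilon\to0$. The integral over $\Omega_1$ in (5.7) equals
$$
-\lambda^2\epsilon^{-\lambda}\,\|b\|_I^2\int_1^2\phi_0(r)r^{-\lambda-1}dr\int_0^{\pi/2}g\,d\theta .
$$
For small $\epsilon$, its modulus exceeds $C_1\|\nabla\phi\|_\Omega$.

Fix such an $\epsilon$, and replace $\phi$ by its nodal interpolant on a sufficiently fine Kuhn triangulation $\mathscr T_{\rm in}$ resolving the partition. The strict inequality persists. The interpolant vanishes near the axis, and its gradient is nontrivial on each $\Omega_k$. For this $\phi$, (5.7) shows that $c\not\equiv0$.

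*Step 3.* (the bound $N^{-2\lambda}$) Choose $J\subset I$ of positive measure on which $|c|$ is bounded below by a positive constant and $\mathsf M$ is bounded above. The axis consists of at most $N$ mesh edges. Hence at least half of $J$, in measure, has distance at least $|J|/(4N)$ from their endpoints.

For such an $x_3$, take a tetrahedron containing the corresponding axial edge. By shape regularity, its slice contains a sector $\Sigma$ with apex $0$, a fixed opening angle, and radius $\rho=c_0/N$, for any sufficiently small fixed $c_0$.

The field $\nabla S$ is homogeneous and unbounded on every sector. Scaling, together with compactness with respect to the orientation of $\Sigma$, shows that its $L^2(\Sigma)$ distance from the affine fields is $\gtrsim\rho^\lambda$. For small $c_0$, (5.6) therefore gives
$$
\|(z-v)(\cdot,x_3)\|_\Sigma\gtrsim N^{-\lambda}\qquad\forall v\in V_h .
$$
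Squaring and integrating in $x_3$ yields $\|z-v\|_\Omega^2\gtrsim N^{-2\lambda}$.

*Step 4.* (the bound $N^{-2/3}$) In the connected set $\Omega_1\cap\{r<R\}$, the field $z$ is divergence free and solves $-\Delta z+\kappa\beta z=0$. It is therefore smooth there. By (5.6) it is not affine, so its symmetric gradient does not vanish identically.

Consequently, there are a ball $\mathcal B$, a real unit vector $e$, and $c_1\in\mathbb C$ such that $\operatorname{Re}(c_1\partial_e(e\cdot z))\ge1$ on $\mathcal B$. For $v\in\mathcal N_0$, the function $e\cdot v$ is constant on lines parallel to $e$. Integration along these lines proves (i).

Every element $T$ that meets $\frac12\mathcal B$ contains a ball inside $\mathcal B$ of radius $\gtrsim h_T$. Summing over these elements gives
$$
|\tfrac12\mathcal B|\le\sum h_T^3\le N^{2/5}\Big(\sum h_T^5\Big)^{3/5}\lesssim N^{2/5}\|z-v\|_\Omega^{6/5}.
$$
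Thus $\|z-v\|_\Omega^2\gtrsim N^{-2/3}$. Together with Step 3, this proves (ii). ∎

### 5.3. Construction of the data

Fix $\mathscr T_{\rm in}$, $\phi$, and $z$ from Lemma 5.2. Let $z_h\in V_h$ be the Galerkin projection of $z$ with respect to $A$, and use the same notation for other fields.

**Lemma 5.3 (prescribed adjoint state).** *Let $P\in V$ satisfy $A(P,w)=\langle F,w\rangle+\langle G,\operatorname{curl}w\rangle$ for all $w\in V$, with $F,G$ piecewise $H^1$. There are $\Lambda>0$, $c_\phi\in\mathbb C$, and a box $U_{ad}$ such that, for the data*
$$
f=\Lambda\kappa_{u^*}\nabla\phi,\qquad y_\Omega=\Lambda\nabla\phi-\Lambda^{-1}\overline{F+c_\phi\kappa_{u^*}\nabla\phi},\qquad E_\Omega=-\Lambda^{-1}\bar G,
$$
*the Hessian $j''$ is positive definite on $U_{ad}$ and $u^*$ is the only stationary point. Moreover, every discrete stationary point on every mesh satisfies*
$$
|\operatorname{Re}A(z-z_h,P)|\lesssim|u^*-u_h|. \tag{5.8}
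$$

*Proof.* At $u^*$, the state is $\Lambda\nabla\phi$ and the adjoint state is $\Lambda^{-1}(P+c_\phi\nabla\phi)$. By (2.5), $\nabla j(u^*)$ is independent of $\Lambda$. Since $M_1(\nabla\phi,\nabla\phi)\neq0$, we can choose $c_\phi$ so that $\partial_1j(u^*)=0$.

In the Hessian (2.5), the term $\|z_v\|_V^2$ is $\Lambda^2$ times a fixed quadratic form. This form is positive definite because $\nabla\phi\not\equiv0$ on each $\Omega_k$. The other terms are independent of $\Lambda$. Hence $j''(u^*)$ is positive definite for large $\Lambda$.

Choose a box so small that $j''$ remains positive definite on it. Let $u_k^*$ be the lower bound, the upper bound, or an interior value according as $\partial_kj(u^*)$ is positive, negative, or zero. Then $u^*$ is the only stationary point.

Since $\nabla\phi\in V_h$, we have $y_h(u^*)=y^*$ and $p_h(u^*)=\Lambda^{-1}(P_h+c_\phi\nabla\phi)$. Using (5.4) and Galerkin orthogonality,
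$$
\partial_1j_h(u^*)=\operatorname{Re}M_1(\nabla\phi,P-P_h)=-\operatorname{Re}A(z,P-P_h)=-\operatorname{Re}A(z-z_h,P).
$$
If the first component of $u_h$ is interior, then $\partial_1j_h(u_h)=0$, and (5.8) follows from the uniform bound on $j_h''$. Otherwise $|u^*-u_h|\gtrsim1$, while the left side of (5.8) is uniformly bounded. ∎

### 5.4. Sharpness of the exponent and of the rate

**Theorem 5.4 (lower bounds).** *Let $\beta>1$, $\alpha>0$, and $\kappa\in\mathbb C\setminus(-\infty,0]$. In the setting of section 5.1 there are an initial mesh, a box $U_{ad}$, piecewise constant $f,y_\Omega$, and $E_\Omega\in H^1(\Omega)$ with the following properties. The Hessian $j''$ is positive definite on $U_{ad}$, the solution is $u^*=(\beta,1,\beta,1)$, and, with $t^*=\min\{\lambda(\beta),1/3\}$:*

(i) *Every discrete stationary point on every $\mathscr T_h\in\mathbb T$ satisfies*
$$
|u^*-u_h|\gtrsim(\#\mathscr T_h)^{-2t^*}.
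$$

(ii) *There are nested meshes, with mesh size tending to zero, and discrete global minimizers $u_h\to u^*$ such that*
$$
\frac{|u^*-u_h|}{\mathcal E_{(q)}}\to\infty\qquad\text{for every }q>q^*=\frac2{1-2t^*}.
$$

*Proof.* Conjugate (5.4) and eliminate the mass term. This gives
$$
A(\bar z,w)=-\kappa\langle1_{\Omega_1}\nabla\phi,w\rangle+(1-\kappa/\bar\kappa)\langle\operatorname{curl}\bar z,\operatorname{curl}w\rangle .
$$
The field $\operatorname{curl}z$ belongs to $H(\operatorname{curl})\cap H_0(\operatorname{div})$. Since $\Omega$ is convex, it belongs to $H^1(\Omega)$ [1, Theorem 2.17]. Lemma 5.3 thus applies to $P=e^{i\vartheta}\bar z$ and gives data of the stated form.

By Galerkin orthogonality and (2.3),
$$
\operatorname{Re}A(z-z_h,P)=\operatorname{Re}\big(e^{i\vartheta}A(z-z_h,\overline{z-z_h})\big)\gtrsim\|z-z_h\|_V^2 .
$$
Now (5.8) and Lemma 5.2(ii) prove (i).

For (ii), run Algorithm 1 with discrete global minimizers. If the estimator vanished, then $u_n$ would be stationary for $j$ by (4.3). It would then equal $u^*$, contrary to (i). Thus (B) holds. On the meshes $\mathscr T_{\hat n}$, Theorem 4.5 and (i) give, for every $0<t<t^*$,
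$$
\frac{|u^*-u_{\hat n}|}{\mathcal E_{\hat n,(q)}}\ \ge\ \frac{|u^*-u_{\hat n}|}{N_{\hat n}^{1/q}\,\mathcal E_{\hat n,(\infty)}}\ \gtrsim\ N_{\hat n}^{\,1/2+t-2t^*-1/q}.
$$
If $1/q<1/2-t^*$, the exponent is positive for $t$ close to $t^*$. ∎

Part (i) shows that the range of rates in Theorem 4.5 cannot be extended beyond $2t^*$ by any choice of estimator or marking strategy on $\mathbb T$.

**Corollary 5.5 (critical contrast).** *Let $\beta>1$. Consider all problems satisfying (A) with $\Omega$ convex and $\mu,\kappa$ constant, and all solutions satisfying (SSC) with $\max_ku_k^*/\min_ku_k^*\le\beta$. Put*
$$
q^*(\beta)=\frac{2}{1-2\min\{\frac4\pi\arctan\beta^{-1/2},\frac13\}} .
$$
*The conclusion of Theorem 4.2 holds throughout this class if $2\le q<q^*(\beta)$. It fails for some member if $q>q^*(\beta)$. For $q=6$, it holds throughout the class if $\beta<7+4\sqrt3$ and fails for some member if $\beta>7+4\sqrt3$.*

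*Proof.* We check that every positive edge exponent $\nu$ is at least $\lambda(\beta)$. This is the bound of Piccinini and Spagnolo [22]; see also [21].

Normalize the coefficient to $\mathsf a\in[K^{-1},K]$, where $K=\sqrt\beta$. For an angular eigenfunction $g$, the Prüfer angle $\varphi=\arg(\mathsf ag'/\nu+ig)$ satisfies
$$
0<\varphi'=\nu(\mathsf a^{-1}\cos^2\varphi+\mathsf a\sin^2\varphi)\le\nu\max_\pm\big(K^{\pm1}\cos^2\varphi+K^{\mp1}\sin^2\varphi\big).
$$
An increase of $\varphi$ by $\pi$ therefore requires an angular interval of length at least
$$
\frac4\nu\int_0^{\pi/4}\frac{d\varphi}{K\cos^2\varphi+K^{-1}\sin^2\varphi}=\frac{\pi\lambda(\beta)}\nu .
$$
At an interior edge, $\varphi$ increases by at least $2\pi$ over a full turn. At a Dirichlet edge, it increases by at least $\pi$ over an opening of at most $\pi$. In both cases $\nu\ge\lambda(\beta)$. The Neumann problem in (3.1) has a constant coefficient, so its edge exponents are at least $1$.

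Hence $\mathfrak t\ge\min\{\lambda(\beta),1/2\}$. Apply Theorems 4.2 and 5.4, and note that $\lambda(\beta)=1/3$ exactly when $\beta=\cot^2(\pi/12)=7+4\sqrt3$. ∎

### 5.5. No superlinear bound in terms of the original estimator

The control error in Theorem 5.4 is bounded below by a squared energy error, which might suggest a general upper bound by $\mathcal E_{(2)}^2$. A gliding hump construction excludes this and every other superlinear bound.

**Theorem 5.6 (optimality of the first power).** *Let $\Phi:(0,\infty)\to[0,\infty)$ satisfy $\Phi(x)/x\to0$ as $x\downarrow0$. In the setting of section 5.1, for any $\beta>1$, there are piecewise $C^\infty$ data, a box on which $j''$ is positive definite and $u^*$ is the solution, and nested meshes $\mathscr T_n$ with mesh size tending to zero, such that all discrete stationary points $u_n$ satisfy*
$$
u_n\to u^*,\qquad\mathcal E_{n,(2)}\to0,\qquad\frac{\Phi(\mathcal E_{n,(2)})}{|u^*-u_n|}\to0 .
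$$

*Proof.* Let $\mathcal B$ be the ball of Lemma 5.2(i). Fix $C_2$ with $|A(z-z_h,w)|\le C_2\|w\|_{C^2}$ for all meshes and smooth $w$. Starting from $\mathscr T_0=\mathscr T_{\rm in}$, we construct meshes $\mathscr T_n$, numbers $c_n,b_n>0$, and fields $w_n\in C_c^\infty(\Omega)$ with
$$
\|w_n\|_{C^{n+2}}=1,\qquad|\operatorname{supp}w_n|\le2^{-n-1}|\mathcal B| .
$$

*Step 1.* (the next field) Let $K=\bigcup_{i<n}\operatorname{supp}w_i$. Refine $\mathscr T_{n-1}$ to mesh size at most $1/n$. Then repeatedly bisect all elements that meet $K$, taking the conforming closure each time. Let $W$ be the closure of the union of the resulting Nédélec spaces. By interpolation, $w_1,\dots,w_{n-1}\in W$.

The open set $\mathcal B\setminus K$ is nonempty. By (2.2), only finitely many elements are created near any of its points. Hence there is a ball in $\mathcal B$ on which all fields of $W$ belong to $\mathcal N_0$. Lemma 5.2(i) shows that $z\notin W$.

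By Céa's lemma, the Galerkin projections of $z$ on these meshes converge to its Galerkin projection $z_W\ne z$ on $W$. By (2.3), the functional $A(z-z_W,\cdot)$ is nonzero. Density of test fields and a partition of unity provide $w_n$, with the required norm and support size, such that
$$
b_n:=\operatorname{Re}A(z-z_W,w_n)>0 .
$$

*Step 2.* (the next amplitude and mesh) Choose $0<c_n\le1$ so small that
$$
\Phi(x)\le b_nx/n^2\quad(0<x\le nc_n),\qquad c_n\le c_{n-1}\min\Big\{\frac12,\frac{b_{n-1}}{8C_2}\Big\}.
$$
The second condition is omitted for $n=1$. Among the meshes of Step 1, choose $\mathscr T_n$ so late that $h_T\le c_n$ for all $T$ meeting $K$, and
$$
\operatorname{Re}A\Big(z-z_h,\sum_{i\le n}c_iw_i\Big)\ge\tfrac34c_nb_n .
$$
This is possible because the left side tends to $c_nb_n$ along those meshes.

Set $P=\sum_ic_iw_i\in C^\infty(\overline\Omega)\cap V$, and apply Lemma 5.3 with $F=\kappa_{u^*}P$ and $G=\operatorname{curl}P$. The resulting data are piecewise $C^\infty$. The terms with $i>n$ contribute at most $2C_2c_{n+1}\le c_nb_n/4$ to $|A(z-z_h,P)|$. Hence (5.8) gives
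$$
|u^*-u_n|\gtrsim c_nb_n. \tag{5.9}
$$

*Step 3.* (the estimator) On $\mathscr T_n$ we have $\sum_Th_T^2\|P\|_{H^2(T)}^2\lesssim c_n^2$. Indeed, the terms with $i<n$ are supported on elements of size at most $c_n$, and the remaining terms have total $C^2$ norm at most $2c_n$. Interpolation and Céa's lemma give $\|P-P_h\|_V\lesssim c_n$.

At the control $u^*$, the residual pairs are
$$
r_{st}=0,\qquad r_{adj}=\Lambda^{-1}\big(\kappa_{u^*}(P-P_h),\operatorname{curl}(P-P_h)\big).
$$
By (3.4) and $|\nabla P_h|\le|\operatorname{curl}P_h|$, their estimator is $O(c_n)$. By (2.5), also $|\nabla j_h(u^*)-\nabla j(u^*)|\lesssim c_n$.

For large $n$, the functions $j_h$ are uniformly convex on $U_{ad}$. The continuous and discrete variational inequalities then give $|u^*-u_n|\lesssim c_n$, and (4.1) yields $\mathcal E_{n,(2)}\lesssim c_n$. The estimator is positive by (5.9), as in the proof of Theorem 5.4.

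Thus $0<\mathcal E_{n,(2)}\le nc_n$ for large $n$, and $\Phi(\mathcal E_{n,(2)})\le c_nb_n/n$. Comparison with (5.9) completes the proof. ∎
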